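# The noise sensitivity of nearly optimal contracts in the Moral Hazard setting

Claude

*Autonomous unpublished manuscript*

## Abstract

A Principal pays a continuous rent to an Agent whose hidden effort drives the drift of a Brownian output, and she may end the contract with a lump sum. Hajjej, Hillairet and Mnif showed, under regularity and positivity conditions, that the optimal contract is a functional of the output. We determine what remains of this conclusion when the Agent is strictly more impatient than the Principal. We keep their standing assumptions, which include a positive marginal cost of effort at zero. We also assume a convexity condition on the marginal cost, a profitable project, and a reservation value below a threshold (this covers a non-binding reservation constraint).

Rotate the Brownian motion by an angle $\theta$ towards an independent copy. We prove that, for small $\varepsilon$ and under every $\varepsilon$-optimal contract, the Agent's continuation value at a fixed date moves by at least $c\min\{1,\theta\log(1/\varepsilon)\}$ in $L^1$. We construct contracts that attain this bound up to a constant factor. Hence stability under a perturbation of size $\theta$ costs the Principal $e^{-\Theta(1/\theta)}$, near optimality requires Wiener chaoses of order $\log^2(1/\varepsilon)$, and no optimal contract exists, however many Brownian lotteries are added.

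*Keywords*: Moral Hazard, Principal-Agent, strong formulation, noise sensitivity, sticky diffusion, Wiener chaos.

*MSC Classification*: 60H10, 60H07, 91B43, 93E20.

## 1 Introduction

A Principal (she) who cannot observe the effort of an Agent (he) has to base his pay on the output. Continuous-time models of this situation go back to Holmström and Milgrom [HM87] and Sannikov [San08]. They are usually solved in a weak formulation, where only the law of the contract matters.

Hajjej, Hillairet and Mnif [HHM23] study a version of Sannikov's model in the strong formulation, where all processes are functionals of one Brownian motion $W$. They prove that $W$, the output and the Agent's value generate the same filtration at the optimum [HHM23, Proposition 4.9]. They assume for this that the optimal effort is positive and that the optimal state equation has a strong solution.

The strong formulation raises a quantitative question: *how regular a functional of the noise can a good contract be?* To measure regularity, one runs the same contract on two highly correlated Brownian paths and compares the results. This is noise sensitivity, in the sense of Benjamini, Kalai and Schramm [BKS99].

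Three lines of earlier work are relevant.

- **Existence of optimal contracts.** Possamaï and Touzi [PT20] analyse Sannikov's model with different discount rates by Perron's method, which we also use. Kršek and Possamaï [KP23] obtain existence on a finite horizon in a relaxed weak formulation, and point out that it may be lost when measurability is imposed.
- **Suspension.** For a risk-neutral Agent with two actions, Zhu [Zhu13] found that it can be optimal to suspend the Agent instead of firing him. The continuation value is then a sticky Brownian motion. Grochulski and Zhang [GZ23] compare suspension and termination in Sannikov's model with outside options.
- **Sticky Brownian motion.** Its equation has no strong solution (Chitashvili [Chi97], Engelbert and Peskir [EP14]). Warren [War99] proved that it cannot be realised in a Brownian filtration, by Tsirelson's method of correlated copies [Tsi97].

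The results of Zhu and Warren are the closest to ours. They suggest that a strong optimum fails to exist whenever suspension is optimal. However, they concern exactly sticky processes and give no rate. They do not constrain the $\varepsilon$-optimal contracts, which always exist and may be path-dependent, with unbounded sensitivities.

This paper makes two contributions, for a strictly more impatient Agent and under the assumptions of Theorem 2.4. The first is a lower bound $c\min\{1,\theta\log(1/\varepsilon)\}$ on the noise sensitivity of the Agent's value, valid for all $\varepsilon$-optimal contracts. The second is a family of contracts, written on the output alone, that attains this order for all $\theta$ at once. To our knowledge, neither bound was known. The assumptions hold for the numerical example of [HHM23], which therefore has no optimal contract in the range of reservation values considered here.

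The rate has a simple explanation. An $\varepsilon$-optimal contract must locate a suspension threshold with a precision that is a power of $\varepsilon$. Above this threshold, two copies of the Agent's value behave like a planar Brownian motion in a wedge of angle $\pi-\theta$. Each dyadic scale separates a fraction of order $\theta$ of their joint excursions, and there are about $\log(1/\varepsilon)$ scales.

Section 2 states the problem and the main theorem. Section 3 studies the variational inequality. Sections 4 and 5 prove the upper and the lower bound, and Section 6 draws consequences. One analytic proof is given in the Appendix.

## 2 Formulation of the problem and main result

Let $W=(W^1,\dots,W^n)$ be a Brownian motion with augmented filtration $\mathbb F$. Under an effort $A\ge0$, the output is
$$X_t=X_0+\int_0^t\varphi(A_s)\,ds+\sigma W^1_t,\qquad\sigma>0 .$$
The model of [HHM23] corresponds to $n=1$. The other coordinates are public lotteries. The first assumption is that of [HHM23], with the case of equal discount rates excluded.

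**Assumption 2.1**

- $\varphi$ is $C^2$, bounded, increasing and strictly concave on $[0,\infty)$, with $\varphi(0)=0$.
- The utility $U$ is continuous, increasing and strictly concave on $[0,\infty)$, and $C^2$ on $(0,\infty)$, with $U(0)=0$, $U'(0)=\infty$ and $U'(\infty)=0$.
- The cost $h$ is $C^2$, increasing and strictly convex, with $h(0)=0$ and $h'(0)>0$.
- The discount rates $\lambda$ of the Agent and $\delta$ of the Principal satisfy $\lambda>\delta>0$.

We set $U^{-1}=+\infty$ outside the range of $U$. For $z\in\mathbb R$, let $A^*(z)$ be the maximiser of $z\varphi(a)/\sigma-h(a)$ over $a\geq 0$, and put
$$\Phi=\varphi\circ A^*,\qquad H=h\circ A^*,\qquad q_0=\varphi'(0)/h'(0),\qquad z_0=\sigma/q_0 .$$
Then $A^*(z)>0$ if and only if $z>z_0$. Moreover $\Phi\le q_0H$, $H(\infty)=\infty$ and $H(z)\le\|\varphi\|_\infty z^+/\sigma$. In particular, $H(z)/z^2$ is bounded.

***Admissible contracts.*** A contract with its recommended effort is a quadruple $\Gamma=(R,\tau,\xi,A)$. The rent $R$ and the effort $A$ are non-negative and progressively measurable, $\tau$ is a stopping time, and $\xi\ge0$ is $\mathcal F_\tau$-measurable. Terms evaluated at $\tau$ are zero on $\{\tau=\infty\}$. We require
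$$\mathbb E\Big[\int_0^\tau\big(e^{-\delta t}R_t+e^{-\lambda t}h(A_t)\big)dt+e^{-\delta\tau}\xi\Big]<\infty .$$

***Objective functions.*** The Agent's value at a time $t\le\tau$ and the Principal's payoff are
$$J_t=\mathbb E\Big[\int_t^\tau e^{-\lambda(s-t)}\big(U(R_s)-h(A_s)\big)ds+e^{-\lambda(\tau-t)}U(\xi)\,\Big|\,\mathcal F_t\Big],$$
$$J^P(\Gamma)=\mathbb E\Big[\int_0^\tau e^{-\delta t}\big(\varphi(A_t)-R_t\big)dt-e^{-\delta\tau}\xi\Big].$$
By martingale representation, there is an $\mathbb R^n$-valued process $Z$ such that, before $\tau$,
$$dJ_t=\mu_t\,dt+Z_t\cdot dW_t,\qquad\mu_t=\lambda J_t-U(R_t)+h(A_t).\tag{2.1}$$
After $\tau$, we keep $J$ constant and set $\mu=0$ and $Z=0$.

***Value function in the second-best case.*** We use the standard reduction ([San08], [HHM23, Section 4.1]) and call $\Gamma$ *incentive compatible* if $J\ge0$ and $A=A^*(Z^1)$ before $\tau$. The first condition expresses that the Agent can always stop working. From now on, all contracts are incentive compatible. For a reservation value $\underline x\ge0$, let
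$$V^{SB}(\underline x)=\sup\{J^P(\Gamma):J_0\ge\underline x\}.$$
A contract is *$\varepsilon$-optimal* if $J_0\ge\underline x$ and $J^P(\Gamma)\ge V^{SB}(\underline x)-\varepsilon$.

**Assumption 2.2**

(a) The function $k=h\circ\varphi^{-1}$ has a positive and non-decreasing second derivative.

(b) The project is profitable: $V^{SB}(0)>0$.

**Example 2.3** The numerical study of [HHM23] takes $\varphi(a)=3(1-e^{-a/10})$, $h(a)=e^{a/10}-1$, $U(r)=r^{1/4}$, $\lambda=0.2$ and $\delta=0.08$. Then $k(y)=y/(3-y)$, so (a) holds. By Remark 4.2, (b) holds for every $\sigma>0$.

***Noise sensitivity.*** Let $B$ be an independent copy of $W$ and put $W^\theta=\cos\theta\,W+\sin\theta\,B$. For a functional $F$ of $W$, we write $F^\theta$ for the same functional of $W^\theta$. Given a date $T>0$, we define
$$D_\theta(\Gamma)=\mathbb E\,|J_T-J_T^\theta| .$$

**Theorem 2.4** *Suppose Assumptions 2.1 and 2.2, and let $0<x^*<\hat b$ be the constants of Proposition 3.3. Then $V^{SB}$ is constant on $[0,x^*]$. For every $\underline x\in[0,\hat b)$ and $T>0$, there are $c,C,\varepsilon_0>0$, independent of $n$, such that the following holds for $0<\varepsilon\le\varepsilon_0$.*

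*(1) Every $\varepsilon$-optimal contract $\Gamma$ satisfies*
$$D_\theta(\Gamma)\ge c\min\{1,\theta\log(1/\varepsilon)\}\qquad\text{for all }\theta\in(0,\pi/2].$$

*(2) There is an $\varepsilon$-optimal contract $\Gamma_\varepsilon$, adapted to the output, such that*
$$D_\theta(\Gamma_\varepsilon)\le C\min\{1,\theta\log(1/\varepsilon)\}\qquad\text{for all }\theta\in(0,\pi/2].$$

By the conditional Jensen inequality, (1) also holds for the realised payoff that the Agent collects from $T\wedge\tau$ onwards. Below, $c$ and $C$ are positive constants that may change from line to line.

## 3 The Hamilton Jacobi Bellman Variational Inequality

### 3.1 The least supersolution and the regret of a contract

Define
$$U^*(p)=\sup_{r\ge0}\{-r-pU(r)\},\qquad\Lambda(w,p)=\sup_{z\ge z_0}\frac{2(\Phi(z)+pH(z)-w)}{z^2}.$$
The function $U^*$ is $C^1$, vanishes on $[0,\infty)$ and is strictly convex on $(-\infty,0]$. The function $\Lambda$ is non-negative (let $z\to\infty$), Lipschitz, non-increasing in $w$ and non-decreasing in $p$. Moreover,
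$$\Lambda(w,p)>0\ \text{ if }p>0,\qquad\qquad\Lambda(0,p)>0\iff p>-q_0.\tag{3.1}$$

For a concave function $f$, put $w_f(x)=\delta f(x)-\lambda xf'(x)-U^*(f'(x))$. Let $\mathcal V$ be the set of continuous concave functions $f:[0,\infty)\to\mathbb R$ such that $f\ge-U^{-1}$ and, almost everywhere,
$$f'\ge-2q_0,\qquad w_f\ge0,\qquad-f''\ge\Lambda(w_f,f').$$
The last two conditions are the supersolution inequalities for zero effort and for positive effort. The first is a truncation that will be inactive in the region of interest.

**Proposition 3.1** *Under Assumption 2.1, $\mathcal V$ has a least element $v$. It satisfies $v(0)=0$ and $0\le v(x)+2q_0x\le C$, and it is $C^1$ on $(0,\infty)$. Write $w=w_v$. On the open set*
$$\mathcal O=\{x>0:\ w(x)>0,\ v(x)>-U^{-1}(x),\ v'(x)>-2q_0\},$$
*the function $v$ is $C^2$ and solves*
$$-f''=\Lambda(w_f,f').\tag{3.2}$$

The proof is in the Appendix. We fix a Borel version of $v''$ such that $-v''\ge\Lambda(w,v')$ on all of $(0,\infty)$, and which is the classical derivative wherever $v$ is locally $C^2$. For $x>0$, $z\in\mathbb R^n$ and $r\ge0$, the *regret* is
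$$g(x,z,r)=\big[U^*(v')+r+v'U(r)\big]+\big[w-\Phi(z^1)-v'H(z^1)-\tfrac12v''|z|^2\big],\tag{3.3}$$
where $w,v',v''$ are evaluated at $x$. Both brackets are non-negative. The first vanishes at
$$r^*(x)=(U')^{-1}(-1/v'(x))\,\mathbf 1_{v'(x)<0}.$$
The function $u=U\circ r^*$ is continuous and non-decreasing. Along a contract, we write $g_t=g(J_t,Z_t,R_t)\mathbf 1_{\{t<\tau,\,J_t>0\}}$.

**Lemma 3.2** *Under Assumption 2.1, every contract satisfies*
$$J^P(\Gamma)\le v(J_0)-\mathbb E\Big[\int_0^\tau e^{-\delta t}g_t\,dt+e^{-\delta\tau}(v+U^{-1})(J_\tau)\Big].\tag{3.4}$$

**Proof.** Let $K=2\sup_zH(z)/z^2$. Itô's formula and the inequality $Kx\le e^{Kx}-1$ show that $e^{-\lambda t}(1-e^{-KJ_t})$ is a non-negative supermartingale. Hence $J$ stays at $0$ after its first visit $T_0$. After $T_0$ we thus have $Z=0$ and $A=0$, and the Principal earns at most $0=v(0)$.

Suppose $J_0>0$, and take bounded localising times $S_j\uparrow\tau\wedge T_0$. The singular part of the second derivative of $v$ is non-positive. The Itô–Tanaka and occupation formulas therefore give
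$$\mathbb E\Big[e^{-\delta S_j}v(J_{S_j})+\int_0^{S_j}e^{-\delta t}\big(\varphi(A_t)-R_t+g_t\big)dt\Big]\le v(J_0).$$
Since $U(r)\le C+r$ and $\lambda>\delta$, we have, for $t\le\tau$,
$$0\le e^{-\delta t}J_t\le Ce^{-\delta t}+\mathbb E\Big[\int_t^\tau e^{-\delta s}R_s\,ds+e^{-\delta\tau}\xi\,\Big|\,\mathcal F_t\Big].$$
As $v$ has linear growth, the variables $e^{-\delta S_j}v(J_{S_j})$ are uniformly integrable, and they tend to $0$ on $\{\tau\wedge T_0=\infty\}$. Letting $j\to\infty$ gives (3.4). •

### 3.2 The suspension threshold

Assumptions 2.1 and 2.2 are in force from now on. By Lemma 3.2, $\max v>0$. The next proposition shows that zero effort is then the maximiser in the variational inequality on a whole interval $(0,b]$.

**Proposition 3.3** *The function $v$ has a unique maximiser $x^*$. There are constants $0<b<x^*<\hat b\le\bar b<\infty$ with the following properties.*

*(1) The restriction of $v$ to $(0,\bar b]$ is $C^2$, with a locally Lipschitz second derivative. We have $v''<0$ on $(0,\hat b)$, $v''=0$ on $(\hat b,\bar b)$, and $(b,\bar b)\subset\mathcal O$.*

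*(2) On $(0,b]$, we have $w=0$ and $v(x)=v(b)(x/b)^{\delta/\lambda}$. Near $b$,*
$$-v''(x)-\Lambda(w(x),v'(x))\ge c\,(b-x)^+,\qquad w(x)\ge c\,((x-b)^+)^2.$$

*(3) One of two cases holds.*

- *Case I: $w(\bar b)=0$. Then $\hat b=\bar b$ and $\lambda\bar b<u(\bar b)$.*
- *Case II: $w(\bar b)>0$. Then $v(\bar b)=-U^{-1}(\bar b)$.*

**Proof.** *First step: the point $b$.* Let $x^*$ be the smallest maximiser of $v$. On $(0,x^*)$ we have $v>0$ and $v'>0$, and we put
$$N(x)=\lambda x\,\frac{\Lambda(0,v'(x))}{v'(x)}-(\lambda-\delta).$$
The ratio $\Lambda(0,p)/p=\sup_{z\ge z_0}2(\Phi(z)/p+H(z))/z^2$ is positive and non-increasing in $p>0$, and it tends to $\infty$ as $p\downarrow0$. Thus $N$ increases continuously from $\delta-\lambda$ to $\infty$. It has a unique zero $b$, and $|N(x)|\ge c|x-b|$.

On $(0,x^*)$ we have $w=\delta v-\lambda xv'$. Hence, in the sense of measures,
$$dw\ge\big[\lambda x\Lambda(w,v')-(\lambda-\delta)v'\big]dx,\tag{3.5}$$
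with equality on $\{w>0\}$. On $(0,b)\cap\{w>0\}$ this gives $w'\le v'N<0$. Since $0\le w\le\delta v$, we have $w(0+)=0$. Therefore $w=0$ on $(0,b]$, which gives the formula for $v$. On $(0,b)$ we then have
$$-v''-\Lambda(0,v')=-\frac{v'N}{\lambda x}.\tag{3.6}$$

On $[b,x^*)$, (3.5) gives $dw\ge(v'N-Cw)\,dx$, so that
$$w(x)\ge\int_b^xe^{-C(x-y)}v'(y)N(y)\,dy .$$
This proves (2), and also $(b,x^*]\subset\mathcal O$. By (3.2) and (3.6), $v''$ is continuous at $b$.

*Second step: the point $\bar b$.* Let $(b,\bar b)$ be the component of $\mathcal O$ that contains $x^*$. On it, $-v''\le\Lambda(0,v')\le C(v'+q_0)^+$. By Gronwall's lemma, $v'+q_0$ stays positive, including at $\bar b$ if $\bar b$ is finite. Since $v(x)\le C-2q_0x$, the point $\bar b$ is indeed finite. As $\bar b\notin\mathcal O$, either $w(\bar b)=0$ or $v(\bar b)=-U^{-1}(\bar b)$. The regularity in (1) follows from (3.2).

*Third step: the point $\hat b$.* If $v''$ does not vanish on $[b,\bar b]$, put $\hat b=\bar b$. Otherwise, let $\hat b$ be its first zero and $p=v'(\hat b)$. By (3.1), $p\le0$ and $w(\hat b)>0$.

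Along the tangent line $f$ at $\hat b$, we have $w_f'=(\delta-\lambda)p\ge0$. So $f$ solves (3.2) to the right of $\hat b$, and $v=f$ on $[\hat b,\bar b]$ by uniqueness. Thus $w(\bar b)>0$, and $v(\bar b)=-U^{-1}(\bar b)<0$. This excludes $p=0$, so $\hat b>x^*$. In all cases, the maximiser is unique.

Finally, on $(b,\bar b)$ we have $w'=-(\lambda-\delta)v'-(\lambda x-u)v''$. In Case I, $w'(\bar b-)\le0$, while $v'(\bar b)<0$ and $v''(\bar b-)<0$. Hence $\lambda\bar b<u(\bar b)$. •

### 3.3 Coercivity of the regret

Fix $\eta_0\in(0,1/4]$ such that $I=[b-\eta_0,b+\eta_0]$ is contained in $[b/2,x^*)$ and the estimates of Proposition 3.3(2) hold on $I$. Let $e_1=(1,0,\dots,0)$.

**Lemma 3.4** *For $x\in[b/2,\bar b]$, the function $G_x(z)=\Phi(z)+v'(x)H(z)+\frac12v''(x)z^2$ has a unique maximiser $z^*(x)$ on $[z_0,\infty)$. The map $z^*$ is Lipschitz, and $g(x,z^*(x)e_1,r^*(x))=0$ on $[b,\hat b)$.*

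*Put $\bar z=z^*(x)\mathbf 1_{z^1>z_0}\,e_1$ and $g=g(x,z,r)$. For $x$ in a compact subset of $[b/2,\hat b)$,*
$$|z-\bar z|^2\le Cg,\qquad|z|^2+U(r)\le C(1+g).\tag{3.7}$$
*For $x\in I$,*
$$U(r)+(b-x)^+|z|^2+((x-b)^+)^2\,\mathbf 1_{z^1\le z_0}\le Cg.\tag{3.8}$$

Here $v''(\bar b)$ means the left derivative.

**Proof.** At each $x$, either $v''(x)<0$, or $v''(x)=0$ and $v'(x)<0$. So $G_x(z)\to-\infty$ as $z\to\infty$, uniformly in $x$, and the maximisers lie in a bounded set.

For $z\ge z_0$ we have $k'(\Phi(z))=z/\sigma$. Hence $\Phi'=1/(\sigma k''(\Phi))$, $H'=z\Phi'/\sigma$, and
$$G_x'(z)=z\Phi'(z)\Big[\frac1z+\frac{v'(x)}\sigma+\sigma v''(x)\,k''(\Phi(z))\Big].$$
By Assumption 2.2(a), the bracket is $1/z$ plus a non-increasing function. The maximiser is therefore unique, and on bounded subsets of $[z_0,\infty)$,
$$G_x(z^*(x))-G_x(z)\ge c\,|z-z^*(x)|^2.\tag{3.9}$$
Add (3.9) for the pairs $(x,z^*(y))$ and $(y,z^*(x))$, and use $|G_x'-G_y'|\le C|x-y|$. This shows that $z^*$ is Lipschitz.

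We always have $G_x(z^*(x))\le w(x)$. Equality holds on $[b,\hat b)$, because there the supremum defining $\Lambda(w,v')=-v''>0$ is attained.

On a compact subset of $[b/2,\hat b)$ we have $v''\le-c$. Since $H$ grows at most linearly, (3.9) then holds for all $z\ge z_0$. This gives the first bound in (3.7) when $z^1>z_0$. When $z^1\le z_0$, we have directly $g\ge w+c|z|^2$. The first bracket of (3.3) is at least $U(r)-C$, which completes (3.7).

On $I$, that bracket is at least $v'U(r)\ge cU(r)$. The second bracket is at least $\frac12(-v''-\Lambda(w,v'))|z|^2$, and it is at least $w$ if $z^1\le z_0$. Now (3.8) follows from Proposition 3.3(2). •

## 4 Nearly optimal contracts with logarithmic sensitivity

### 4.1 The construction

Fix $\underline x\in[0,\hat b)$ and put $x_0=\underline x\vee x^*$. For small $\eta>0$, define on $[b,\bar b]$
$$\zeta(x)=z^*(x)\,\min\Big\{1,\frac{x-b}\eta\Big\}\times\begin{cases}\min\{1,(\bar b-x)/\eta\}&\text{in Case I},\\[2pt]1+(x-\hat b)^+/\eta&\text{in Case II}.\end{cases}$$
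Consider the equation
$$dJ_t=\mu(J_t)\,dt+\zeta(J_t)\,dW^1_t,\qquad J_0=x_0,\qquad\mu(x)=\lambda x-u(x)+H(\zeta(x)).\tag{4.1}$$
The functions $\zeta$ and $H\circ\zeta$ are Lipschitz, and $u$ is continuous and non-decreasing. Weak existence and pathwise uniqueness therefore hold, so (4.1) has a unique strong solution up to its exit from $(b,\bar b)$.

The point $b$ is never reached. Indeed, $\mu>0$ near $b$ and $\zeta(x)/(x-b)$ is bounded, so $\log(J-b)$ has bounded volatility and a drift bounded from below. In Case I, the same argument applies at $\bar b$, by Proposition 3.3(3).

Let $\tau$ be the hitting time of $\bar b$, which is infinite in Case I. Define a contract $\Gamma^\eta$ by $R=r^*(J)$, $A=A^*(\zeta(J))$ and, in Case II, $\xi=U^{-1}(\bar b)$. Since $J$ is bounded, it is the Agent's value, and $\Gamma^\eta$ is incentive compatible.

The Principal can implement $\Gamma^\eta$ from the output alone. With $\psi^*(z)=z\Phi(z)/\sigma-H(z)$, equation (4.1) reads
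$$dJ_t=\big(\lambda J_t-u(J_t)-\psi^*(\zeta(J_t))\big)dt+\sigma^{-1}\zeta(J_t)\,dX_t .$$
This equation has a strong solution when $X/\sigma$ is a Brownian motion. By Girsanov's theorem, the same functional of $X$ solves it under any effort. Under any effort $A$, the process $e^{-\lambda t}J_t+\int_0^te^{-\lambda s}(U(R_s)-h(A_s))ds$ has a non-positive drift before $\tau$. So the recommended effort is a best response.

In the rest of this section, constants do not depend on $\eta$ or $\theta$.

**Proposition 4.1** *We have $J^P(\Gamma^\eta)\ge v(x_0)-C\eta\log(1/\eta)$. Consequently, $V^{SB}(\underline x)=v(x_0)$.*

**Proof.** Let $\psi\ge0$ be bounded and Borel, and let $f''=\psi$ with $f(b)=f'(b)=0$. We have $f'\ge0$ and $\mu\ge-C$. Itô's formula for $e^{-\delta t}f(J_t)$ therefore gives
$$\mathbb E\int_0^\tau e^{-\delta t}(\psi\zeta^2)(J_t)\,dt\le C\int_b^{\bar b}\psi(x)\,dx.\tag{4.2}$$

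For $\Gamma^\eta$, Itô's formula gives equality in (3.4), and the terminal term vanishes. By Lemma 3.4, the regret is zero outside the following sets.

- On $[b,b+\eta]$, and on $[\bar b-\eta,\bar b]$ in Case I, we have $w\le C\eta$. Hence $g\le C\eta+C\zeta^2$.
- On $(\hat b,\bar b)$ we have $v''=0$. Hence $g\le C\zeta\le C\zeta^2\,\eta/(\eta+x-\hat b)$.

The first claim follows from (4.2). The second follows from Lemma 3.2, since $x_0$ maximises $v$ on $[\underline x,\infty)$. •

**Remark 4.2** Assumption 2.2(b) was used only through $\max v>0$, so the two conditions are equivalent. They hold if $U(r)/\sqrt r\to\infty$ as $r\to0$. Indeed, if $-U^{-1}\le v\le0$, then $v'(0+)=w(0+)=0$, and $-v''\ge\Lambda(0,0)/2>0$ near $0$. This forces $U^{-1}(x)\ge cx^2$ near $0$.

### 4.2 The upper bound

**Proposition 4.3** *For all $\theta\in(0,\pi/2]$, we have $D_\theta(\Gamma^\eta)\le C\theta\log(1/\eta)$.*

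Taking $\eta=\varepsilon^2$ and recalling that $J$ is bounded, we obtain Theorem 2.4(2).

**Proof.** *First step: a change of scale.* Put $\mu_0(x)=\lambda x-u(x)$ in Case I, and $\mu_0(x)=\lambda x\mathbf 1_{x<x^*}$ in Case II. In both cases, $\mu_0(x)-\lambda x$ is bounded and non-increasing, and $|\mu-\mu_0|\le C\zeta^2$. Let
$$\Sigma(x)=\int_b^x\exp\Big(-\int_b^y\frac{2(\mu-\mu_0)}{\zeta^2}\Big)dy,\qquad l=\Sigma(\bar b),\qquad\hat y=\Sigma(\hat b).$$
Uniformly in $\eta$, the derivative $\Sigma'$ is Lipschitz and bounded away from $0$ and $\infty$. The process $Y=\Sigma(J)$ solves $dY=\beta(Y)dt+\alpha(Y)dW^1$, where $\alpha\circ\Sigma=\Sigma'\zeta$ and $\beta\circ\Sigma=\Sigma'\mu_0$. In Case II we redefine $\alpha(l)=0$, so that this equation also holds after $\tau$. The drift satisfies
$$|\beta|\le C,\qquad(y-\tilde y)(\beta(y)-\beta(\tilde y))\le C(y-\tilde y)^2.\tag{4.3}$$

*Second step: a weight.* Let $m(y)=\min\{y,\ |y-\hat y|+\eta,\ l-y\}$. We claim that, on $[0,l]$,
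$$(m(y)+m(\tilde y))\,|\alpha(y)-\alpha(\tilde y)|\le C|y-\tilde y|\,(\alpha(y)+\alpha(\tilde y)).\tag{4.4}$$
This is clear if $m(y)+m(\tilde y)\le4|y-\tilde y|$. Otherwise $m\ge(m(y)+m(\tilde y))/4$ between $y$ and $\tilde y$, because $m$ is $1$-Lipschitz. Then (4.4) follows from the bound $|(\log\alpha)'|\le C/m$ on $(0,l)$.

We also claim, with the convention $0/0=0$, that
$$\mathbb E\int_0^T\frac{\alpha^2}m(Y_t)\,dt\le C\log(1/\eta).\tag{4.5}$$
Bound $1/m$ by the sum of the three reciprocals.

- For $1/(|y-\hat y|+\eta)$, use (4.2).
- For $1/y$, use (4.2) on $\{y\ge\eta^2\}$, and $\alpha^2/y\le Cy/\eta^2\le C$ on $\{y<\eta^2\}$. The same argument handles $1/(l-y)$ in Case I.
- For $1/(l-y)$ in Case II, use (4.2) below $\Sigma(x^*)$. Above this point, apply Itô's formula to the $C^1$ function $f$ that vanishes on $[0,\Sigma(x^*)]$ and satisfies $f''=1/(l-y)$ beyond. This function is bounded and $\beta f'=0$, so the contribution is bounded.

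*Third step: comparison of two copies.* Put $\tilde Y=Y^\theta$ and
$$\Delta=Y-\tilde Y,\qquad M=m(Y)+m(\tilde Y),\qquad\Psi=\sqrt{\Delta^2+\theta^2M^2}.$$
The process $\Psi$ is positive until both copies have stopped, and is zero afterwards. While it is positive,
$$d\Psi\le\frac{\Delta\,d\Delta+\theta^2M\,dM}\Psi+\frac{\theta^2}{\Psi^3}\big(M^2d\langle\Delta\rangle+\Delta^2d\langle M\rangle\big).\tag{4.6}$$

The only convex kink of $m$ is at $\hat y$, and $0\le\theta^2M/\Psi\le\theta$. By (4.3), the finite variation part of the first term of (4.6) is at most $C\Psi\,dt+C\theta(dt+dL+d\tilde L)$. Here $L$ and $\tilde L$ are the local times of $Y$ and $\tilde Y$ at $\hat y$. Tanaka's formula gives $\mathbb E[L_T+\tilde L_T]\le C$.

Write $\alpha=\alpha(Y)$ and $\tilde\alpha=\alpha(\tilde Y)$. Then
$$d\langle\Delta\rangle\le\big((\alpha-\tilde\alpha)^2+\theta^2\alpha\tilde\alpha\big)dt,\qquad d\langle M\rangle\le(\alpha+\tilde\alpha)^2dt .$$
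By (4.4) and $\Psi\geq\theta M$, the second term of (4.6) is at most
$$\frac{C\theta^2(\alpha+\tilde\alpha)^2}\Psi\,dt\le C\theta\Big(\frac{\alpha^2}{m(Y)}+\frac{\tilde\alpha^2}{m(\tilde Y)}\Big)dt .$$
Since $\Psi_0\le C\theta$, (4.5) yields $\mathbb E\Psi_t\le C\theta\log(1/\eta)+C\int_0^t\mathbb E\Psi_s\,ds$ for $t\le T$. We conclude by Gronwall's lemma and $|J_T-J_T^\theta|\le C\Psi_T$. •

## 5 The lower bound

We prove the lower bound for the bounded variable $F=J_T\wedge\bar b$. This is a stronger statement, since $|F-F^\theta|\le|J_T-J_T^\theta|$.

**Proposition 5.1** *Let $\underline x\in[0,\hat b)$ and $T>0$. There are $c,K,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $K/\log(1/\varepsilon)\le\theta\le\pi/2$, every $\varepsilon$-optimal contract satisfies $\mathbb E|F-F^\theta|\ge c$.*

The proof uses the classical harmonic function of a wedge (see Spitzer [Spi58]). Its key property here is concavity in each variable separately. This covers the times when only one copy of the Agent works.

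**Lemma 5.2** *Let $0<\vartheta<\pi/2$ and $\nu=\vartheta/(\pi-\vartheta)$. For $y,\tilde y>0$, put*
$$\omega=y+e^{i(\pi-\vartheta)}\tilde y,\qquad P(y,\tilde y)=\operatorname{Im}(\omega^{1+\nu})/\sin\vartheta .$$
*Then, with subscripts denoting partial derivatives:*

*(1) $\max\{|y-\tilde y|,\ (y\vee\tilde y)\sin\vartheta\}\le|\omega|\le y+\tilde y$;*

*(2) $(y\wedge\tilde y)|\omega|^\nu\le P\le2(y\wedge\tilde y)|\omega|^\nu$, $\ 0\le P_i\le2|\omega|^\nu$ and $|P_{ij}|\le2|\omega|^{\nu-1}$;*

*(3) $P_{11}+2\cos\vartheta\,P_{12}+P_{22}=0$, $\ P_{11}\le0$, $\ P_{22}\le0$ and $P_{12}\ge0$.*

**Proof.** Part (1) follows from $|\omega|^2=y^2+\tilde y^2-2y\tilde y\cos\vartheta$.

Let $\phi=\arg\omega\in(0,\pi-\vartheta)$. Exchanging $y$ and $\tilde y$ replaces $\phi$ by $\pi-\vartheta-\phi$. Since $(1+\nu)(\pi-\vartheta)=\pi$, the function $P$ is symmetric. If $\tilde y\le y$, then $(1+\nu)\phi\le\pi/2$, so $\sin\phi\le\sin((1+\nu)\phi)\le2\sin\phi$. Together with $|\omega|\sin\phi=\tilde y\sin\vartheta$, this gives the bounds on $P$. Next,
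$$P_1=(1+\nu)|\omega|^\nu\frac{\sin(\nu\phi)}{\sin\vartheta},\qquad P_{11}=-\nu(1+\nu)|\omega|^{\nu-1}\frac{\sin((1-\nu)\phi)}{\sin\vartheta}\le0 .$$
The other second derivatives differ from $P_{11}$ only in the argument of the sine in the numerator. The remaining bounds in (2) follow from $\nu\phi\le\vartheta$ and $\nu\le\sin\vartheta$.

Finally, $1+2\cos\vartheta\,e^{i(\pi-\vartheta)}+e^{2i(\pi-\vartheta)}=0$. This gives the equation in (3), and then the sign of $P_{12}$. •

**Proof of Proposition 5.1.** Suppose that the statement is false. There is then a sequence of $\varepsilon$-optimal contracts and of angles, with $n$ possibly varying, along which
$$\varepsilon\to0,\qquad\theta\log(1/\varepsilon)\to\infty,\qquad\mathbb E|F-F^\theta|\to0.\tag{5.1}$$
We work in the filtration of $(W,B)$, and a tilde marks the copy driven by $W^\theta$. Thus $d\langle J,\tilde J\rangle=\cos\theta\,Z\cdot\tilde Z\,dt$.

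By Lemma 3.2 and Proposition 4.1, for every compact set $\mathcal K\subset(0,\hat b)$,
$$J_0\to x_0,\qquad\mathbb E\int_0^Tg_t\,dt\le C\varepsilon,\qquad\mathbb P(\tau\le T,\ J_\tau\in\mathcal K)\to0.\tag{5.2}$$
Put $\eta=\varepsilon^{1/4}$. Fix a small $s\in(0,T\wedge1)$ and put $t_1=T-s$. The notation $o(1)$ refers to the limit (5.1), with $s$ fixed. Except in the second step, constants do not depend on $s$.

*First step: the Agent's value stays above $b-\eta$.* By (3.8), the drift of $((b-J)^+)^3$ is at most $Cg$ until $J$ hits $b-\eta$. Therefore
$$\mathbb P\Big(\min_{[0,T]}J\le b-\eta\Big)\le C\varepsilon/\eta^3\to0.\tag{5.3}$$

*Second step: it comes close to $b$.* Let $\ell$ be the affine function with $\ell(0)=x_0$ and $\ell(t_1)=b+s^2/2$. Choose $\rho\in(0,s^2/2)$ such that the closed $\rho$-neighbourhood $\mathcal K$ of $\ell([0,t_1])$ lies in $(b,\hat b)$.

On $\mathcal K$ we have $w\ge c$, so zero effort has regret at least $c$. By (3.7), before $\tau$ and while $J\in\mathcal K$,
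$$|Z-z^*(J)e_1|^2\le Cg,\qquad|\mu-\ell'|\le C(1+g).$$
Let $f(y)=((\rho^2-y^2)^+)^3$. For $\kappa$ large enough,
$$\tfrac12z^2f''-C|f'|+\kappa f\ge0\qquad\text{for all }z\in[z_0,\max z^*],$$
because the first term dominates near $|y|=\rho$. So the drift of $e^{\kappa t}f(J_t-\ell(t))$ is at least $-C(\sqrt g+g)$ before $t_1\wedge\tau$. By (5.2), its expectation at $t_1\wedge\tau$ is at least $\rho^6-o(1)$, and the event $\{\tau\le t_1\}$ contributes $o(1)$. Hence
$$E_0=\{\tau>t_1,\ b<J_{t_1}<b+s^2\}\quad\text{satisfies}\quad\liminf\mathbb P(E_0)>0 .$$

*Third step: the copy is also close to $b$.* Fix a non-decreasing $C^2$ function $\chi$, equal to $x-b$ near $b$ and constant on each side of $I$. By (3.7), the drift of $\chi(J)$ is at most $C(1+g)$ in absolute value. Also $|\chi(J_T)-\chi(\tilde J_T)|\le C|F-\tilde F|$. Thus there is $C_1$ such that, for events $E$ known at time $t_1$,
$$\mathbb E\big[\mathbf 1_E\big(\chi(\tilde J_{t_1})-\chi(J_{t_1})\big)\big]\le C_1s\,\mathbb P(E)+o(1).$$
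For $E=E_0\cap\{\tilde J_{t_1}>b+(C_1+2)s\}$ and $s$ small, the left side is at least $(C_1+1)s\,\mathbb P(E)$. So $\mathbb P(E)\to0$. Applying (5.2) and (5.3) to the copy, we find that
$$E_1=E_0\cap\{\tilde\tau>t_1,\ b-\eta<\tilde J_{t_1}\le b+(C_1+2)s\}$$
satisfies $\liminf\mathbb P(E_1)>0$. We write $\hat{\mathbb P}$ and $\hat{\mathbb E}$ for conditioning on $E_1$.

*Fourth step: both copies rarely work.* Let $S$ be the minimum of $T$, $\tau$, $\tilde\tau$ and the first time after $t_1$ at which $J$ or $\tilde J$ leaves $(b-\eta,b+\eta_0)$. Put $Y=J-b+2\eta$ and $\tilde Y=\tilde J-b+2\eta$. On $E_1$, both processes start below $Cs+o(1)$ and stay in $[\eta,1/2]$ on $[t_1,S]$. By (3.7) and (3.8), on this interval,
$$\lambda b/2-Cg\le\mu\le C(1+g),\qquad|Z|^2\le C(1+g).$$

Itô's formula gives $\sup_t\hat{\mathbb E}\,Y_{t\wedge S}\le Cs+o(1)$, where $t\in[t_1,T]$. The drift of $Y^3$ is at most $C(Y+g)$, so $\hat{\mathbb E}\,Y_S^3\le Cs^2+o(1)$. By the Cauchy–Schwarz inequality, $\hat{\mathbb E}\,Y_S^2\le Cs^{3/2}+o(1)$. The drift of $Y^2$ is at least $|Z|^2-Cg$. The same bounds hold for the copy, and so
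$$\hat{\mathbb E}\int_{t_1}^S\big(|Z_t|^2+|\tilde Z_t|^2\big)dt\le Cs^{3/2}+o(1).\tag{5.4}$$
The third moments, (5.2) and (5.3) give the first of the following bounds. The lower bound on $\mu$ then gives the second, for $s$ small:
$$\hat{\mathbb P}(S<T)\le Cs^2+o(1),\qquad\hat{\mathbb E}\,Y_S\ge\frac{\lambda b}4\,s-o(1).\tag{5.5}$$

*Fifth step: the copies do not leave $b$ together.* We apply Lemma 5.2 with $\vartheta=\min\{\theta,(\log(1/\varepsilon))^{-1/2}\}$. Then $\vartheta\to0$ and $\vartheta\log(1/\varepsilon)\to\infty$, so $\eta^\nu\to0$. Along $(Y,\tilde Y)$ we have $\eta\sin\vartheta\le|\omega|\le1$.

Put $\mathsf g=g+\tilde g$. The drift of $P(Y,\tilde Y)$ is $P_1\mu+P_2\tilde\mu+\frac12Q(Z,\tilde Z)$, where
$$Q(z,\tilde z)=|z|^2P_{11}+2\cos\theta\,(z\cdot\tilde z)P_{12}+|\tilde z|^2P_{22}.$$
Let $a=z^*(J)\mathbf 1_{A>0}$ and $\tilde a=z^*(\tilde J)\mathbf 1_{\tilde A>0}$. By (3.7),
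$$Q(Z,\tilde Z)\le Q(ae_1,\tilde ae_1)+\frac{C(\sqrt{\mathsf g}+\mathsf g)}{\eta\vartheta}.$$
If at most one copy works, then $Q(ae_1,\tilde ae_1)\le0$ by separate concavity. If both work, we use $\cos\theta\le\cos\vartheta$, Lemma 5.2 and the Lipschitz property of $z^*$ to get
$$Q(ae_1,\tilde ae_1)\le(a-\tilde a)(aP_{11}-\tilde aP_{22})\le C\,\frac{|Y-\tilde Y|}{|\omega|}\le C .$$

If at least one copy works, then $|Z|^2+|\tilde Z|^2\ge z_0^2$. In that case, $Q(ae_1,\tilde ae_1)$ and the first-order terms are at most $C(|Z|^2+|\tilde Z|^2)$.

If neither works, the first-order terms are at most $C|\omega|^\nu$. In that case, either $J\vee\tilde J\le b+\eta$, so that $|\omega|\le6\eta$, or $\mathsf g\ge c\eta^2$ by (3.8).

Altogether, the drift of $P(Y,\tilde Y)$ is at most
$$C\Big(|Z|^2+|\tilde Z|^2+\eta^\nu+\frac{\mathsf g}{\eta^2}+\frac{\sqrt{\mathsf g}+\mathsf g}{\eta\vartheta}\Big).$$
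By (5.2) and $\eta=\varepsilon^{1/4}$, the last three terms contribute $o(1)$ after integration. Also $P(Y_{t_1},\tilde Y_{t_1})\le2Y_{t_1}\le2s^2+o(1)$ on $E_1$. Hence (5.4) gives $\hat{\mathbb E}\,P(Y_S,\tilde Y_S)\le Cs^{3/2}+o(1)$.

By Lemma 5.2, $P\ge(\sin\vartheta)^\nu(y\wedge\tilde y)^{1+\nu}$. The right side converges to $y\wedge\tilde y$ uniformly on $(0,1]^2$ as $\vartheta\to0$. Thus
$$\hat{\mathbb E}\,[Y_S\wedge\tilde Y_S]\le Cs^{3/2}+o(1).\tag{5.6}$$

*Conclusion.* On $E_1$ we have $Y_S\le Y_S\wedge\tilde Y_S+|F-\tilde F|+\mathbf 1_{S<T}$. By (5.1), (5.5) and (5.6), we obtain $\lambda bs/4\le Cs^{3/2}$. This is false for small $s$. •

**Proof of Theorem 2.4(1).** Put $\theta_0=K/\log(1/\varepsilon)$, and reduce $\varepsilon_0$ so that $\theta_0\le\pi/4$. Proposition 5.1 covers $\theta\ge\theta_0$.

For $\theta<\theta_0$, we use the subadditivity argument of Kindler, Kirshner and O'Donnell [KKO18]. Let $N=\lceil\theta_0/\theta\rceil$, so that $\theta_0\le N\theta\le2\theta_0$. Each pair $(W^{j\theta},W^{(j+1)\theta})$ has the law of $(W,W^\theta)$. By the triangle inequality,
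$$\mathbb E|F-F^\theta|\ge\frac1N\,\mathbb E|F-F^{N\theta}|\ge\frac c{2K}\,\theta\log(1/\varepsilon).\qquad\bullet$$

## 6 Consequences for the strong formulation

Let $\Pi_{>N}$ be the orthogonal projection onto the Wiener chaoses of order greater than $N$.

**Corollary 6.1** *In the setting of Theorem 2.4, the following statements hold.*

*(1) For every sufficiently small tolerance $\gamma>0$, and for $\theta$ small enough given $\gamma$,*
$$e^{-C\gamma/\theta}\le V^{SB}(\underline x)-\sup\{J^P(\Gamma):J_0\ge\underline x,\ D_\theta(\Gamma)\le\gamma\}\le e^{-c\gamma/\theta}.$$

*(2) For small $\varepsilon$, every $\varepsilon$-optimal contract satisfies $\|\Pi_{>N}(J_T\wedge\bar b)\|_2^2\ge c$ for all $N\le c\log^2(1/\varepsilon)$. For $\Gamma_\varepsilon$, the same quantity is at most $C\log(1/\varepsilon)/\sqrt N$ for all $N\ge1$.*

*(3) For every $n$, the supremum $V^{SB}(\underline x)$ is not attained.*

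*(4) There is $\varepsilon_1>0$ such that no contract with $A>0$ almost everywhere before $\tau$ is $\varepsilon_1$-optimal.*

**Proof.** Part (1) is Theorem 2.4, applied with $\log(1/\varepsilon)$ a large or a small multiple of $\gamma/\theta$.

For (2), let $F_j$ be the component of $F=J_T\wedge\bar b$ in the chaos of order $j$. Mehler's formula gives
$$\mathbb E|F-F^\theta|^2=2\sum_j(1-\cos^j\theta)\|F_j\|_2^2.\tag{6.1}$$
The right side is at most $N\theta^2\bar b^2+2\|\Pi_{>N}F\|_2^2$. For $\theta=1/\log(1/\varepsilon)$, the left side is bounded from below by Section 5. This proves the first claim. For $\theta=N^{-1/2}$, the right side is at least $c\|\Pi_{>N}F\|_2^2$ and the left side is at most $\bar b\,D_\theta$. This proves the second.

An optimal contract is $\varepsilon$-optimal for every $\varepsilon$, so it would satisfy $\mathbb E|F-F^\theta|\ge c$ for all $\theta\in(0,\pi/2]$. But (6.1) tends to $0$ with $\theta$. This proves (3).

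For (4), suppose that such contracts are $\varepsilon$-optimal along a sequence $\varepsilon\to0$. The first four steps of the proof of Proposition 5.1 apply with $\tilde J=J$. Since $|Z|\ge z_0$, (5.4) and (5.5) give $z_0^2s(1-Cs^2)\le Cs^{3/2}$. This is false for small $s$. •

**Remark 6.2** The verification theorem [HHM23, Theorem 4.8] starts from a solution $f$ that is $C^2$ up to $0$, with $f(0)=0$. Zero effort and zero rent give $\delta f\ge\lambda xf'$ on its continuation interval. If $\lambda>\delta$, then $x^{-\delta/\lambda}f(x)$ is non-increasing and tends to $0$ at $0$, so $f\le0$. For $\lambda>\delta$, that theorem therefore covers only unprofitable projects.

In our setting, Corollary 6.1 shows that weakening its regularity hypothesis cannot restore an optimal contract. What survives is the equality of values: by Section 4, contracts written on the output approach $V^{SB}(\underline x)$. We make no claim for $\lambda=\delta$, which [HHM23] also allows, or for $\underline x\ge\hat b$.

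## 7 Appendix

**Proof of Proposition 3.1**

*First step: existence.* For $K$ large, the following two functions belong to $\mathcal V$.

- $f(x)=K-2q_0x$. Here $w_f=\delta K+2q_0(\lambda-\delta)x-U^*(-2q_0)\ge0$, so $\Lambda(w_f,f')=0$. Also $f\ge-U^{-1}$ as soon as $K\ge U^*(-2q_0)$.
- $f(x)=\min\{Kx^{\delta/\lambda},\|\varphi\|_\infty/\delta\}$. Where $f$ is constant, $\Lambda(w_f,f')=0$. The remaining interval shrinks to $0$ as $K\to\infty$. On it, $w_f=0$, $f'\ge1$ and $-f''=(1-\delta/\lambda)f'/x$. This suffices, since $\Lambda(0,p)\le Cp$ for $p\ge1$.

Every element of $\mathcal V$ is at least $-2q_0x$. So $v=\inf\mathcal V$ satisfies the stated bounds and $v(0)=0$. It is concave and upper semicontinuous, hence continuous.

The class $\mathcal V$ is stable under minima, because two concave functions have the same first and second derivatives almost everywhere on the set where they agree. There is thus a sequence $f_j\in\mathcal V$ that decreases to $v$ at rational points, and so everywhere. The derivatives $f_j'$ converge almost everywhere and are locally bounded on $(0,\infty)$. We may therefore pass to the limit in $w_{f_j}\ge0$ and in
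$$f_j'(x)-f_j'(y)\ge\int_x^y\Lambda(w_{f_j},f_j'),\qquad x<y.$$
Hence $v\in\mathcal V$.

*Second step: local comparison.* Let $f$ solve (3.2) on $[x_1,x_2]\subset(0,\infty)$, with $w_f\ge0$, $f'\ge-2q_0$ and $f\ge-U^{-1}$. Suppose that $f\ge v$ at both endpoints. Replacing $v$ by $v\wedge f$ on $[x_1,x_2]$ gives an element of $\mathcal V$. By minimality, $f\ge v$ on $[x_1,x_2]$.

*Third step: differentiability.* The concave function $v$ is differentiable at any $x>0$ where it touches its differentiable minorant $-U^{-1}$. Suppose that $v'(x+)<v'(x-)$ at some other point $x$.

The function $p\mapsto\delta v(x)-\lambda xp-U^*(p)$ is concave, is constant on no interval, and is non-negative at $v'(x\pm)$. It is therefore positive at some $p\in(v'(x+),v'(x-))$. The right side of (3.2) is locally Lipschitz in $(x,f,f')$, so there is a local solution $f_\eta$ with $f_\eta(x)=v(x)-\eta$ and $f_\eta'(x)=p$.

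We have $f_0>v$ at both ends of a short interval around $x$. For small $\eta>0$, the second step applies to $f_\eta$ and gives $f_\eta(x)\ge v(x)$, a contradiction. So $v$ is $C^1$ on $(0,\infty)$.

*Fourth step: the equation.* Let $x\in\mathcal O$. On a short interval $[x,x_1]$, let $f_\eta$ solve (3.2) with $f_\eta(x)=v(x)$ and $f_\eta'(x)=v'(x)-\eta$. If $f_0(y)>v(y)$ for some $y$ in this interval, the second step gives $f_\eta\ge v$ on $[x,y]$ for small $\eta>0$. This contradicts $f_\eta'(x)<v'(x)$. Thus $e=v-f_0\ge0$.

We have $e(x)=e'(x)=0$. Since $v\in\mathcal V$,
$$e'(y_2)-e'(y_1)\le C\int_{y_1}^{y_2}(e+|e'|),\qquad x\le y_1<y_2\le x_1 .$$
Suppose that $M=\max e'>0$. Take for $y_2$ a maximiser of $e'$, and for $y_1$ the last zero of $e'$ before it. Then $M\le C(x_1-x)(1+x_1-x)M$, which is impossible on a short interval. So $e'\le0$, and $e=0$.

At every point of $\mathcal O$, the continuous function $v'$ therefore has the right derivative $-\Lambda(w,v')$, which is continuous. Hence $v$ is $C^2$ on $\mathcal O$ and solves (3.2). •
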